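\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lat}{\mathcal{L}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{On Sparse Integer Solutions and Generating a Lattice by Linearly Many Voronoi-Relevant Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every integer matrix $A$ of full row rank $m$ has $O(m)$ columns that generate a full-rank lattice whose determinant is at most the volume of the Voronoi polytope defined by the columns of $A$ and their negatives. This volume can therefore replace the largest subdeterminant in the bound of Dubey and Liu on the smallest support size of an integer solution to $Ax=b$, at an additive cost of $O(m)$. It also follows that every Euclidean lattice of rank $m$ is generated by $O(m)$ of its Voronoi-relevant vectors, which is optimal up to the constant. Minimal vectors behave differently: among lattices of rank $m$ generated by their minimal vectors, the worst case needs $(\frac12+o(1))\,m\log m/\log\log m$ of them.
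\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper asks how many vectors from a given list are needed to generate the same lattice as the whole list. Let $A\in\Z^{m\times n}$ have full row rank and columns $a_1,\dots,a_n$, and let $\Lat(A):=A\Z^n$. The \emph{integer linear rank} of $A$ is
\[
 f(A):=\max_{b\in\Lat(A)}\ \min\{\|x\|_0\mid Ax=b,\ x\in\Z^n\},
\]
where $\|x\|_0$ counts the nonzero entries of $x$. If $k$ of the columns generate $\Lat(A)$, then $f(A)\le k$. Write $\Gamma(A)$ and $\gcd(A)$ for the maximum and the greatest common divisor of the absolute values of the $m\times m$ subdeterminants of $A$. The second quantity equals $\det\Lat(A)$. With $p_i$ the $i$-th prime, the results of Aliev, Averkov, De Loera and Oertel \cite{AADO} and of Dubey and Liu \cite{DL} give
\begin{equation}
\label{eq:DL}
 \frac{\Gamma(A)}{\gcd(A)}\ \ge\ p_2^m\,p_3^m\cdots p_{\lfloor f(A)/m\rfloor}^m .
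\end{equation}

The proof in \cite{DL} bounds the size of \emph{every} generating set of columns from which no column can be dropped. It cannot detect that a well-chosen generating set may be much smaller than a badly chosen one. We give a bound that does. Fix a positive definite matrix $G\in\R^{m\times m}$, put $\|x\|_G^2:=x^\top Gx$, and define
\[
 V_G(A):=\{x\in\R^m\mid \|x\|_G\le\|x\pm a_j\|_G\text{ for all }j\},
 \qquad
 \Delta_G(A):=\frac{\vol V_G(A)}{\gcd(A)} .
\]
The parameter $\Delta_G(A)$ has a meaning in optimization. Suppose that we minimize $\|x-t\|_G$ over $x\in\Lat(A)$ by local search with the moves $\pm a_j$. A point $x$ is a local minimum exactly when $t-x\in V_G(A)$. So $\Delta_G(A)$ is the \emph{average number of local minima} when $t$ is uniform modulo $\Lat(A)$. In particular, $\Delta_G(A)\ge1$. Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $A$ be an integer matrix of full row rank $m$, let $G$ be positive definite, and let $C:=5000$. Then some set of at most $Cm$ columns of $A$ forms a matrix $A'$ of full row rank with
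\begin{equation}
\label{eq:main}
 \gcd(A')\ \le\ \vol V_G(A).
\end{equation}
Consequently,
\begin{equation}
\label{eq:support}
 \Delta_G(A)\ \ge\ p_1^m\,p_2^m\cdots p_{\lfloor f(A)/m\rfloor-C}^m ,
\end{equation}
where an empty product is $1$. As a bound on $f(A)$, this is tight up to an additive $O(m)$: for all $m,k\ge1$ there is such a matrix $A$ with $\Delta_I(A)=p_1^m\cdots p_k^m$ and $f(A)=(k+1)m$.
\end{theorem}

If $B$ is a nonsingular $m\times m$ submatrix of $A$ and $G=(BB^\top)^{-1}$, then $V_G(A)\subseteq B[-\frac12,\frac12]^m$, so $\vol V_G(A)\le|\det B|\le\Gamma(A)$. Thus \eqref{eq:support} recovers \eqref{eq:DL} up to an additive $O(m)$ in $f(A)$. The new bound also uses the columns outside $B$: adding columns can only increase $\Gamma(A)$, while it can only shrink $V_G(A)$.

The extreme case $\Delta_G(A)=1$ is a statement about all lattices. The \emph{Voronoi cell} of a lattice $L$ in Euclidean space is the set of points that are at least as close to $0$ as to any other point of $L$. A nonzero $v\in L$ is \emph{Voronoi-relevant} if the bisector of $0$ and $v$ defines a facet of this cell. There can be as many as $2(2^m-1)$ such vectors in rank $m$, and together they generate $L$.

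\begin{theorem}
\label{thm:voronoi}
Every Euclidean lattice of rank $m$ is generated by at most $5000\,m$ of its Voronoi-relevant vectors.
\end{theorem}

The order of growth is optimal, since at least $m$ vectors are needed. We have not optimized the constant, and we do not decide whether the Voronoi-relevant vectors always contain a basis.

One might expect the same linear bound for the \emph{minimal vectors}, that is, the shortest nonzero vectors, whenever they generate the lattice. This is false, and we determine the true growth rate with its leading constant.

\begin{theorem}
\label{thm:minimal}
Let $\mu(m)$ be the least number such that every Euclidean lattice of rank $m$ that is generated by its minimal vectors is generated by at most $\mu(m)$ of them. Then, as $m\to\infty$,
\[
 \mu(m)=\Big(\frac12+o(1)\Big)\frac{m\log m}{\log\log m}.
\]
\end{theorem}

Minimal vectors are Voronoi-relevant. Hence an inclusion-minimal generating set of Voronoi-relevant vectors can have superlinear size, and Theorem \ref{thm:voronoi} cannot be proved by bounding all such sets.

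\paragraph{Overview.}
Section \ref{sec:related} reviews earlier work. Section \ref{sec:blocks} extends the integral independence argument of \cite{DL} from single columns to blocks of columns. Section \ref{sec:test} constructs a random test, made of very few columns, that with overwhelming probability detects a sublattice of large determinant. Section \ref{sec:upper} combines the two. If a random sample of $O(m)$ columns made little progress, then by resampling its blocks we could build a sublattice of large determinant that escapes the test too often. This proves Theorems \ref{thm:main} and \ref{thm:voronoi}. Section \ref{sec:minimal} proves Theorem \ref{thm:minimal}.

\paragraph{Notation.}
Logarithms are natural and $[k]:=\{1,\dots,k\}$. For a set or sequence $X$ of vectors, $\Lat(X)$ is the group it generates. A \emph{body} is a compact convex set $K=-K$ in $\R^m$ with nonempty interior, and its polar is $K^\circ:=\{x\mid x^\top y\le1\text{ for all }y\in K\}$. Sums of bodies are Minkowski sums. The volume of the Euclidean unit ball in $\R^m$ is $\omega_m$.

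\section{Related work}
\label{sec:related}

Eisenbrand and Shmonin \cite{ES} bound the smallest support of a nonnegative integer solution by $O(m\log(2mt))$ when the entries of $A$ have absolute value at most $t$. Aliev et al.\ \cite{ADEOW} sharpen this bound. For solutions of arbitrary sign, \cite{AADO} bounds $f(A)-m$ by the number of prime factors of $|\det B|/\gcd(A)$, each counted at most $m$ times, where $B$ is any nonsingular $m\times m$ submatrix. Dubey and Liu \cite{DL} reprove this by linear algebra and deduce that $f(A)=O(m\log(\sqrt m\,t)/\log\log(\sqrt m\,t))$. Lemma \ref{lem:primes} below is a restatement of the argument of these two papers.

Conway and Sloane \cite{CS} found a lattice of rank $11$ that is generated by its minimal vectors but has no basis of them. Martinet and Sch\"urmann \cite{MS} showed that $\mu(m)=m$ if and only if $m\le9$. Orthogonal sums of their example give $\mu(m)\ge\lfloor 11m/10\rfloor$, and we know of no earlier superlinear lower bound. In the other direction, a bound of Hemkemeier \cite[Satz 3.14]{Hem} gives $\mu(m)\le m+\log_2 m!$. The upper bound in Theorem \ref{thm:minimal} is a quick application of the method of \cite{AADO,DL}. The new part is the matching construction.

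Voronoi-relevant vectors underlie the closest vector algorithms of Sommer, Feder and Shalvi \cite{SFS} and of Micciancio and Voulgaris \cite{MV}. In that setting the polytopes $V_G(A)$ are called approximate Voronoi cells \cite{DLW}. Hunkenschr\"oder, Reuland and Schymura \cite{HRS} look for a basis in which all Voronoi-relevant vectors have small coordinates, without requiring the basis vectors to be relevant. Independent vectors attaining the successive minima are relevant, and by Minkowski's second theorem they generate a sublattice of index at most $m^{m/2}$. So \cite{AADO,DL} imply that $O(m\log m/\log\log m)$ relevant vectors generate the lattice. We know of no better bound in the literature.

Several of our tools are borrowed. We use the volume product inequalities and the sparsification theorem stated in Section \ref{sec:test}. The application of the latter in Lemma \ref{lem:start} follows Gluskin and Litvak \cite{GL} and Barvinok \cite{Bar}. Approximating a point of a polytope by an average of random vertices is Maurey's method \cite{Pis}. Lemma \ref{lem:resample} is a counting inequality of the kind used by Katz and Tao \cite{KT}.

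\section{Proof of Theorems \ref{thm:main}, \ref{thm:voronoi} and \ref{thm:minimal}}
\label{sec:proof}

\subsection{Integral independence of blocks}
\label{sec:blocks}

Vectors are \emph{integrally independent} if none of them lies in the lattice generated by the others. The next lemma is a quantitative version for blocks of vectors.

\begin{lemma}
\label{lem:blocks}
Let $M_0,M_1,\dots,M_k$ be full-rank sublattices of a lattice $L$, and let $M$ be their intersection. Let $X_1,\dots,X_k\subseteq L$ satisfy $X_i\subseteq M_j$ for all $j\in\{0,\dots,k\}\setminus\{i\}$. Then $M_0/M$ has a subgroup isomorphic to $\prod_{i=1}^k(M_i+\Lat(X_i))/M_i$.
\end{lemma}

\begin{proof}
The natural map $M_0\to\prod_{i=1}^kL/M_i$ has kernel $M$. It sends $X_i$ to zero in every factor except the $i$-th. So its image contains the stated product.
\end{proof}

\begin{lemma}[\cite{AADO,DL}]
\label{lem:primes}
Let $M\subseteq L$ be lattices of rank $m$, and let $X\subseteq L$ be inclusion-minimal subject to $M+\Lat(X)=L$. Then $[L:M]\ge p_1^m\cdots p_{\lfloor|X|/m\rfloor}^m$.
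\end{lemma}

\begin{proof}
For each $x\in X$, choose a sublattice $M_x$ of prime index $q_x$ in $L$ that contains $M$ and $X\setminus\{x\}$. Then $x\notin M_x$. By Lemma \ref{lem:blocks} with $M_0=L$, the group $L/\bigcap_xM_x$ has a subgroup isomorphic to $\prod_x\Z/q_x\Z$. Hence $[L:M]\ge\prod_xq_x$. This subgroup can be generated by $m$ elements, so no prime occurs more than $m$ times among the $q_x$.
\end{proof}

\subsection{A random test for large determinant}
\label{sec:test}

Throughout Sections \ref{sec:test} and \ref{sec:upper}, fix $A$ and $G$. Put $L:=\Lat(A)$, $V:=V_G(A)$ and $R:=\{\pm a_1,\dots,\pm a_n\}\setminus\{0\}$. For a vector $a\ne0$, let $y_a:=2Ga/\|a\|_G^2$. The inequality $\|x\|_G\le\|x-a\|_G$ is equivalent to $y_a^\top x\le1$, so
\[
 V=P^\circ,\qquad\text{where } P:=\conv\{y_a\mid a\in R\}.
\]
For a full-rank sublattice $M\subseteq L$ and $a\in R$, let $o_M(a)=[M+\Z a:M]$ be the order of $a$ in $L/M$. Define
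\begin{align*}
 \ell_M(a)&:=\log o_M(a), & \ell^*(M)&:=\max_{a\in R}\ell_M(a),\\
 P_M&:=\conv\{y_a/o_M(a)\mid a\in R\}, & \xi(M)&:=\frac1m\log\frac{\det M}{\vol V}.
\end{align*}
Our goal is a lattice $M$ with $\xi(M)\le0$ that is generated by few elements of $R$. Note that $\xi(L)\le0$, and that orders do not increase when $M$ is enlarged. We need two known facts.

\begin{fact}
\label{fact:santalo}
Every body $K\subseteq\R^m$ satisfies $2^{-m}\omega_m^2\le\vol K\cdot\vol K^\circ\le\omega_m^2$.
\end{fact}

\begin{fact}
\label{fact:bss}
If finitely many vectors $v_i\in\R^m$ satisfy $\sum_iv_iv_i^\top=I$, then there are weights $t_i\ge0$, at most $4m$ of them nonzero, with $I\preceq\sum_it_iv_iv_i^\top\preceq9I$.
\end{fact}

The upper bound in Fact \ref{fact:santalo} is the Blaschke--Santal\'o inequality (see \cite{Sch}). The lower bound is Kuperberg's form \cite{Kup} of the Bourgain--Milman inequality \cite{BM}. Fact \ref{fact:bss} is the case $d=4$ of \cite[Theorem 3.1]{BSS}.

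Since $y_a/o_M(a)=y_{o_M(a)a}$ and $o_M(a)a\in M$, the body $P_M^\circ$ contains the Voronoi cell of $M$ for the norm $\|\cdot\|_G$. That cell has volume $\det M$. Applying Fact \ref{fact:santalo} to $P_M$ and to $P$ gives
\begin{equation}
\label{eq:excess}
 \xi(M)\ \le\ 1+\frac1m\log\frac{\vol P}{\vol P_M}.
\end{equation}

\begin{lemma}
\label{lem:start}
There are an ellipsoid $\mathcal E$ centered at $0$ and a set $B\subseteq R$ with $|B|\le4m$ such that $P\subseteq\mathcal E\subseteq3\sqrt m\,\conv\{\pm y_a\mid a\in B\}$.
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the ellipsoid of least volume containing $P$, and choose coordinates in which it is the unit ball. By John's theorem (see \cite{Sch}), $I$ is a nonnegative combination of matrices $y_ay_a^\top$ with $\|y_a\|_2=1$. By Fact \ref{fact:bss}, there are at most $4m$ of these vectors, indexed by a set $B$, and weights $t_a\ge0$ with $I\preceq\sum_{a\in B}t_ay_ay_a^\top\preceq9I$. Taking traces gives $\sum_at_a\le9m$. So every unit vector $x$ satisfies $1\le9m\max_{a\in B}(y_a^\top x)^2$, which is the second inclusion.
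\end{proof}

Let $L_0:=\Lat(B)$, which has full rank. Call a lattice $M$ \emph{admissible} if $L_0\subseteq M\subseteq L$. By Lemma \ref{lem:start} and \eqref{eq:excess}, every admissible $M$ satisfies
\begin{equation}
\label{eq:admissible}
 P\subseteq\mathcal E\subseteq3\sqrt m\,P_M
 \qquad\text{and}\qquad
 \xi(M)\le\log(3e\sqrt m).
\end{equation}

The next lemma turns a volume estimate into a covering estimate.

\begin{lemma}
\label{lem:cover}
Let $Q$ be a body and let $\eta,\delta\in(0,1]$. If $\vol(P\cap(Q+\eta P))\ge e^{-\eta m}\vol P$, then $P$ is covered by at most $e^{4m}\delta^{-5\eta m}$ translates of $Q+\delta P$.
\end{lemma}

\begin{proof}
Put $K:=Q\cap P$ and $\varphi(x):=\log\big(\vol(K+e^x\eta P)/\vol P\big)$. By Minkowski's theorem on mixed volumes (see \cite{Sch}), $\vol(K+tP)$ is a polynomial in $t\ge0$ with nonnegative coefficients. Hence $\varphi$ is convex.

If $q\in Q$, $p\in P$ and $q+\eta p\in P$, then $q\in Q\cap(1+\eta)P\subseteq(1+\eta)K$. Thus $P\cap(Q+\eta P)\subseteq(1+\eta)(K+\eta P)$, which gives $\varphi(0)\ge-2\eta m$. Since $K\subseteq P$, we also have $\varphi(1)\le m\log(1+e\eta)\le3\eta m$. By convexity, $\varphi(x)\ge-2\eta m+5\eta mx$ for $x\le0$. So the body $K':=K+\delta\eta P$ satisfies
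\[
 \vol K'\ge e^{-2m}\delta^{5\eta m}\vol P
 \qquad\text{and}\qquad K'\subseteq2P .
\]
Take a maximal family of disjoint translates $x+\frac12K'$ with $x\in P$. They lie in $2P$, so there are at most $4^m\vol P/\vol K'\le e^{4m}\delta^{-5\eta m}$ of them. By maximality the sets $x+K'$ cover $P$. Finally, $K'\subseteq Q+\delta P$.
\end{proof}

We now define the distribution from which columns will be sampled. For $z\in P$, let $\lambda_z$ be a probability distribution on $R$ with $\sum_a\lambda_z(a)y_a=z$. To make the choice measurable, take the one of least Euclidean norm. Let $\nu$ be the average of $\lambda_z$ over a uniformly random $z\in P$, and put
\[
 \bar\ell(M):=\sum_{a\in R}\nu(a)\,\ell_M(a).
\]

Let $u\ge64$ be an integer with $m\ge e^{u/3}$, and put $s:=\lceil me^{-u/3}\rceil$. A \emph{$u$-test} is a random tuple $T=(z,b_1,\dots,b_s)$, where $z$ is uniform in $P$ and, given $z$, the $b_j$ are independent with distribution $\lambda_z$. A lattice $M$ \emph{passes} $T$ if
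\begin{equation}
\label{eq:pass}
 z-\frac1s\sum_{j=1}^sy_{b_j}\in\frac2{\sqrt s}\,\mathcal E
 \qquad\text{and}\qquad
 \frac1s\sum_{j=1}^s\ell_M(b_j)\le4u .
\end{equation}
The point of the next proposition is that the exponent $m/u$ in (b) is far larger than the number $s$ of columns tested.

\begin{prop}
\label{prop:test}
Let $u\ge64$ be an integer with $m\ge e^{u/3}$, and let $M$ be admissible with $\ell^*(M)\le u^2$.
\begin{enumerate}
\item[(a)] If $\bar\ell(M)\le u$, then $M$ passes a $u$-test with probability at least $1/2$.
\item[(b)] If $\xi(M)>32u$, then $M$ passes a $u$-test with probability at most $ue^{-m/u}$.
\item[(c)] If $\bar\ell(M)\le u$, then $\xi(M)\le32u$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Use the Euclidean norm whose unit ball is $\mathcal E$. Given $z$, the vectors $y_{b_j}$ are independent, have mean $z$, and have norm at most $1$. So the expected squared norm of $z-\frac1s\sum_jy_{b_j}$ is at most $1/s$. Also, each $b_j$ has distribution $\nu$. By Markov's inequality, each condition in \eqref{eq:pass} fails with probability at most $1/4$.

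(b) For $i\in[u]$, put $Q_i:=2e^{iu}P_M$, and let $\eta_i$ be the smallest positive multiple of $1/u$ with
\[
 \Pr[z\in Q_i+\eta_iP]\ge e^{-m/u}.
\]
Then $1/u\le\eta_i\le1$. By Lemma \ref{lem:cover} with $\delta=e^{-u}$, the body $P$ is covered by at most $N_i:=e^{4m+5\eta_ium}$ translates of $Q_i+e^{-u}P$. After scaling, $e^{-(i-1)u}P$ is covered by at most $N_i$ translates of $Q_1+e^{-iu}P$. Composing these coverings for $i=1,\dots,u$, we cover $P$ by at most $N_1\cdots N_u$ translates of
\[
 uQ_1+e^{-u^2}P\ \subseteq\ (2ue^u+1)P_M\ \subseteq\ e^{2u}P_M .
\]
The first inclusion holds because $\ell^*(M)\le u^2$. Now \eqref{eq:excess} gives
\[
 \xi(M)\le1+2u+4u+5u\sum_{i=1}^u\eta_i\le7u+5u\sum_{i=1}^u\eta_i .
\]
Since $\xi(M)>32u$, we get $\sum_i\eta_i>5$, that is, $\sum_i(\eta_i-1/u)>4$.

Suppose that $M$ passes $T$, and let $\theta_i$ be the fraction of indices $j\in[s]$ with $\ell_M(b_j)>iu$. The second condition in \eqref{eq:pass} gives $\sum_i\theta_i\le4$. So some $i$ satisfies $0\le\theta_i<\eta_i-1/u$. By \eqref{eq:admissible},
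\[
 \frac2{\sqrt s}\,\mathcal E\subseteq6\sqrt{m/s}\;P_M\subseteq e^uP_M .
\]
Moreover, $y_{b_j}\in e^{iu}P_M$ if $\ell_M(b_j)\le iu$, and $y_{b_j}\in P$ in any case. The first condition in \eqref{eq:pass} therefore gives
\[
 z\in e^uP_M+e^{iu}P_M+\theta_iP\ \subseteq\ Q_i+(\eta_i-1/u)P .
\]
For each $i$ with $\eta_i>1/u$, the last set contains $z$ with probability less than $e^{-m/u}$, by the minimality of $\eta_i$. A union bound over $i$ proves (b).

(c) This follows from (a) and (b), because $ue^{-m/u}<1/2$.
\end{proof}

\subsection{Upper bound on the number of generators}
\label{sec:upper}

We need one more probabilistic lemma. Write $S\sim\nu^N$ for a sequence of $N$ independent elements of $R$ with distribution $\nu$.

\begin{lemma}
\label{lem:resample}
Let $S_0\sim\nu^N$ and let $I_1,\dots,I_k\subseteq[N]$. Obtain $S_i$ from $S_0$ by replacing the entries indexed by $I_i$ with fresh samples from $\nu$, independently for each $i\in[k]$. If $\mathcal G\subseteq R^N$ and $\gamma:=\Pr[S_0\in\mathcal G]$, then $\Pr[S_0,\dots,S_k\in\mathcal G]\ge\gamma^{k+1}$.
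\end{lemma}

\begin{proof}
Assume $\gamma>0$ and let $\pi_i:=\Pr[S_i\in\mathcal G\mid S_0]$. This equals the conditional probability that $S_0\in\mathcal G$ given its entries outside $I_i$. Hence $\E[1/\pi_i\mid S_0\in\mathcal G]\le1/\gamma$, and Jensen's inequality gives $\E[\log\pi_i\mid S_0\in\mathcal G]\ge\log\gamma$. By Jensen's inequality again,
\[
 \Pr[S_0,\dots,S_k\in\mathcal G]=\gamma\cdot\E[\pi_1\cdots\pi_k\mid S_0\in\mathcal G]\ge\gamma\cdot\gamma^k .\qedhere
\]
\end{proof}

We prove \eqref{eq:main} by contradiction. If it fails, then
\begin{equation}
\label{eq:assume}
 \xi(M)>0\ \text{ for every admissible $M$ generated by at most $5000m$ elements of $R$.}
\end{equation}

\begin{lemma}
\label{lem:greedy}
Assume \eqref{eq:assume}. Let $x,h>0$, and let $M$ be an admissible lattice with $\xi(M)\le x$ that is generated by at most $5000m-xm/h-1$ elements of $R$. Then adding at most $xm/h$ elements of $R$ to $M$ gives a lattice $M'$ with $\ell^*(M')<h$.
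\end{lemma}

\begin{proof}
As long as some $a\in R$ has order at least $e^h$ modulo the current lattice, add it. Each step lowers $\xi$ by at least $h/m$. After $\lfloor xm/h\rfloor+1$ steps we would contradict \eqref{eq:assume}.
\end{proof}

Call a lattice $M$ \emph{$w$-good} if it is admissible, $\bar\ell(M)\le w^2$ and $\ell^*(M)\le w^3$. Let $H(w,N,r)$ be the following statement.
\begin{quote}
With probability at least $\exp(-me^{-w^2/3})$ over $S\sim\nu^N$, some $w$-good lattice generated by at most $r$ elements of $R$ contains all entries of $S$.
\end{quote}
The next proposition is the heart of the proof. It halves $w$ at a cost of only $O(m/w)$ new generators, because it reuses the columns that have already been sampled.

\begin{prop}
\label{prop:halve}
Assume \eqref{eq:assume}. Let $w\ge16$ be a power of two with $m\ge e^{w^2/3}$. Let $N\ge1025m$, $r\le2000m$ and $q:=\lceil1024m/w\rceil$. Then
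\[
 H(w,N,r)\quad\Longrightarrow\quad H(w/2,\ N+q,\ r+1300m/w).
\]
\end{prop}

\begin{proof}
Put $u:=w^2\ge256$ and $\Lambda:=me^{-u/3}\ge1$. A $u$-test then has $s=\lceil\Lambda\rceil\le2\Lambda$ columns. Let $\mathcal F\subseteq R^N$ be the event in $H(w,N,r)$, and for each $S\in\mathcal F$ fix a lattice $M(S)$ that witnesses it.

Since $(w-1)q\le1025m$, we can choose disjoint sets $I_1,\dots,I_{w-1}\subseteq[N]$ of size $q$. Let $S_0,\dots,S_{w-1}$ be as in Lemma \ref{lem:resample}, and let $X_i$ be the block of entries of $S_0$ indexed by $I_i$. Note that $X_i$ is independent of $S_i$, and that it is part of $S_j$ for every $j\ne i$. When $S_i\in\mathcal F$, write $M_i:=M(S_i)$. When all the $S_i$ lie in $\mathcal F$, put
\[
 M:=M_0\cap M_1\cap\dots\cap M_{w-1}.
\]
This lattice is admissible. The order of a vector modulo $M$ is the least common multiple of its orders modulo the $M_i$, so $\ell^*(M)\le w\cdot w^3=u^2$.

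\medskip\noindent\emph{Step 1: the determinant of $M$ is small with non-negligible probability.}
Let $T$ be a $u$-test independent of the $S_i$. Given $T$, divide the sequences $S\in\mathcal F$ for which $M(S)$ passes $T$ into classes according to the vector $(o_{M(S)}(b_j))_{j\in[s]}$. There are at most $e^{w^3s}$ classes. Let $\gamma(T)$ be the largest $\nu^N$-probability of a class, or $0$ if there is no class. By Proposition \ref{prop:test}(a),
\[
 \E\,\gamma(T)\ge\tfrac12e^{-\Lambda}e^{-w^3s}\ge e^{-3w^3\Lambda}.
\]
By Lemma \ref{lem:resample} and Jensen's inequality, the sequences $S_0,\dots,S_{w-1}$ all lie in one class with probability at least
\[
 \E\,[\gamma(T)^w]\ \ge\ \beta:=e^{-3u^2\Lambda}.
\]
When they do, $o_M(b_j)=o_{M_0}(b_j)$ for every $j$, so $M$ passes $T$. But $M$ is determined by the $S_i$, which are independent of $T$. Conditioning on the $S_i$ and applying Proposition \ref{prop:test}(b), we obtain
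\begin{equation}
\label{eq:step1}
 \Pr[S_0,\dots,S_{w-1}\in\mathcal F\text{ and }\xi(M)\le32u]\ \ge\ \beta-ue^{-m/u}.
\end{equation}

\medskip\noindent\emph{Step 2: on this event, some block adds little.}
For $i\ge1$ with $S_i\in\mathcal F$, put $M_i':=M_i+\Lat(X_i)$. On the event in \eqref{eq:step1}, we have $\xi(M_0)>0$ by \eqref{eq:assume}. So Lemma \ref{lem:blocks} gives
\[
 \sum_{i=1}^{w-1}\log[M_i':M_i]\le\log[M_0:M]=m\big(\xi(M)-\xi(M_0)\big)\le32w^2m .
\]
Hence $\log[M_i':M_i]\le64wm$ for some $i\in[w-1]$.

\medskip\noindent\emph{Step 3: a block rarely adds little while the average order stays large.}
We claim that, for each $i\in[w-1]$,
\begin{equation}
\label{eq:step3}
 \Pr\big[S_i\in\mathcal F,\ \ \log[M_i':M_i]\le64wm,\ \ \bar\ell(M_i')>u/4\big]\ \le\ e^{-64m/u}.
\end{equation}
Condition on a value of $S_i$ in $\mathcal F$. Then $X_i=(x_1,\dots,x_q)\sim\nu^q$. Put $K_j:=M_i+\Lat(x_1,\dots,x_j)$, with $K_0=M_i$, and $g_j:=\ell_{K_{j-1}}(x_j)/w^3\in[0,1]$. Then $\sum_jg_j=w^{-3}\log[M_i':M_i]$. We have $e^{-g}\le1-g/2$ on $[0,1]$. So, whenever $\bar\ell(K_{j-1})>u/4$,
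\[
 \E[e^{-g_j}\mid x_1,\dots,x_{j-1}]\le1-\frac{u}{8w^3}\le e^{-1/(8w)} .
\]
It follows that the random variable $Z:=\prod_{j=1}^q\big(e^{-g_j}\,\mathbf 1[\bar\ell(K_{j-1})>u/4]\big)$ satisfies $\E Z\le e^{-q/(8w)}\le e^{-128m/u}$. On the event in \eqref{eq:step3} all the indicators equal $1$, since $K_{j-1}\subseteq M_i'$, and so $Z\ge e^{-64m/u}$. Markov's inequality proves \eqref{eq:step3}.

\medskip\noindent\emph{Step 4: conclusion.}
By Steps 1--3, the probability that some $i\in[w-1]$ has $S_i\in\mathcal F$ and $\bar\ell(M_i')\le u/4$ is at least
\[
 \beta-ue^{-m/u}-we^{-64m/u}\ \ge\ \beta-2ue^{-m/u}\ \ge\ \beta/2 .
\]
The last inequality holds because $m/u=\Lambda e^{u/3}/u\ge4u^2\Lambda$. So there is a fixed $i$ for which this happens with probability at least
\[
 \frac\beta{2w}\ \ge\ e^{-4u^2\Lambda}\ \ge\ \exp(-me^{-u/12})=\exp\big(-me^{-(w/2)^2/3}\big),
\]
where we used $4u^2\le e^{u/4}$.

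This event depends only on the concatenation of $S_i$ and $X_i$, which has distribution $\nu^{N+q}$. When it occurs, $M_i'$ contains all entries of that sequence and is generated by at most $r+q$ elements of $R$. Also $\ell^*(M_i')\le w^3$, so Proposition \ref{prop:test}(c) gives $\xi(M_i')\le32w^2$. Apply Lemma \ref{lem:greedy} with $x=32w^2$ and $h=(w/2)^3$. It enlarges $M_i'$ to a $(w/2)$-good lattice with at most $256m/w$ further generators. Since $q+256m/w\le1300m/w$, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume \eqref{eq:assume}. We first find an admissible lattice $M$ with $\xi(M)\le2048$ that is generated by at most $1200m$ elements of $R$. Let $W$ be the smallest power of two with $W^2\ge\log(3e\sqrt m)$. By \eqref{eq:admissible} we have $\xi(L_0)\le W^2$. If $W\le8$, take $M=L_0$.

Suppose that $W\ge16$. Minimality gives $W^2<2\log m+9$, and hence $m\ge e^{W^2/3}$. By Lemma \ref{lem:greedy} with $x=h=W^2$, there is an admissible lattice $L_1$ with $\ell^*(L_1)<W^2$ that is generated by at most $5m$ elements of $R$. The lattice $L_1+\Lat(S)$ is $W$-good for every $S$, so $H(W,1025m,1030m)$ holds. Apply Proposition \ref{prop:halve} for $w=W,W/2,\dots,16$. The bound on the number of generators stays below
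\[
 1030m+1300m\Big(\frac1{16}+\frac1{32}+\cdots\Big)<1200m .
\]
At the end we obtain an $8$-good lattice $M$ generated by at most $1200m$ elements of $R$. Proposition \ref{prop:test}(c) with $u=64$ gives $\xi(M)\le2048$.

In both cases, apply Lemma \ref{lem:greedy} to $M$ with $x=2048$ and $h=\log2$. With fewer than $3000m$ further generators, we reach a lattice modulo which every element of $R$ has order $1$. This lattice is $L$, and $\xi(L)\le0$ contradicts \eqref{eq:assume}. This proves \eqref{eq:main}.

By \eqref{eq:main}, $[L:\Lat(A')]\le\Delta_G(A)$. Let $X$ be an inclusion-minimal set of columns with $\Lat(A')+\Lat(X)=L$. Then $f(A)\le Cm+|X|$, and Lemma \ref{lem:primes} gives \eqref{eq:support}.

For tightness we use the example from \cite{DL}, whose columns are $(p_1\cdots p_{k+1}/p_j)\,e_i$ for $i\in[m]$ and $j\in[k+1]$. These columns generate $\Z^m$. Every integer solution to $Ax=\mathbf 1$ uses all of them, as one sees by reducing row $i$ modulo $p_j$. Finally, $V_I(A)$ is a cube with side length $p_1\cdots p_k$.
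\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:voronoi}]
Choose a basis to identify the lattice with $\Z^m$, and let $G$ be its Gram matrix. Let the columns of $A$ be the Voronoi-relevant vectors. Then $V_G(A)$ is the Voronoi cell, which has volume $1$. By Theorem \ref{thm:main}, at most $5000m$ columns generate a full-rank sublattice of $\Z^m$ of determinant at most $1$. This sublattice is $\Z^m$.
\end{proof}

\begin{remark}
The least number of Voronoi-relevant vectors that generate a lattice is additive under orthogonal sums. Improving the bound in Theorem \ref{thm:voronoi} to $m+o(m)$ is therefore equivalent to showing that every lattice has a basis of Voronoi-relevant vectors.
\end{remark}

\subsection{Upper and lower bounds on $\mu(m)$}
\label{sec:minimal}

The notation of this section is independent of Sections \ref{sec:test} and \ref{sec:upper}. For the lower bound, we add to $\Z^m$ almost $m$ random sparse unit vectors with denominator $p$, for each of many primes $p$.

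Fix $\epsilon\in(0,1/4)$ and let $m$ be large. Put
\[
 t:=(\tfrac12-\epsilon)\log m,\qquad s_0:=m^{1-\epsilon/2},\qquad\kappa:=\lceil12/\epsilon\rceil .
\]
Let $\Pi$ be the set of primes in $[t/\log t,\,t]$, and let $Q$ be their product. By the prime number theorem, $|\Pi|\sim t/\log t$ and $Q^2\le m^{1-\epsilon}$. For each $p\in\Pi$, draw $\lfloor(1-\epsilon)m\rfloor$ random vectors \emph{of type $p$}. Each is a sum of $p^2$ \emph{terms}, and all terms are independent and uniform in $\{\pm e_1,\dots,\pm e_m\}$. The \emph{position} of the term $\pm e_j$ is $j$.

\begin{lemma}
\label{lem:random}
With probability tending to $1$ as $m\to\infty$, the following properties hold.
\begin{enumerate}
\item[(P1)] At most $\epsilon m$ of the vectors have two terms in the same position.
\item[(P2)] Among the terms of any $s\le s_0$ of the vectors, at most $2\kappa s$ share their position with another of these terms.
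\item[(P3)] For each $p\in\Pi$, every linear combination over $\F_p$ of the vectors of type $p$ with at least $s_0/t$ nonzero coefficients has more than $Q^2$ nonzero coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $tm$ vectors, and each has a repeated position with probability at most $t^4/m$. Markov's inequality gives (P1).

For (P2), fix $s\le s_0$ of the vectors and reveal their terms one at a time. There are at most $sx$ terms, where $x:=\lfloor t^2\rfloor$. Each repeats an earlier position with conditional probability at most $sx/m$. So the probability of at least $\kappa s$ repeats is at most
\[
 \binom{sx}{\kappa s}\Big(\frac{sx}m\Big)^{\kappa s}\le\big(et^4m^{-\epsilon/2}\big)^{\kappa s}\le m^{-3s}.
\]
There are at most $m^{2s}$ sets of $s$ vectors, and the number of terms that share a position is at most twice the number of repeats. Summing over $s\ge1$ gives (P2).

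For (P3), fix $p\in\Pi$, a target $v\in\F_p^m$, and a combination with nonzero coefficients $\alpha_1,\dots,\alpha_s$. For $y\in\F_p^m$, let $\phi(y):=\frac1m\sum_j\cos(2\pi y_j/p)$ be the characteristic function of one term. By Fourier inversion and H\"older's inequality, the combination equals $v$ with probability at most
\[
 \E_y\prod_{i=1}^s|\phi(\alpha_iy)|^{p^2}\le\E_y|\phi(y)|^{sp^2}
 \le e^{-sp^2}\,\E_y\big[e^{sp^2\phi(y)}+e^{-sp^2\phi(y)}\big],
\]
where $y$ is uniform and we used $|\phi|\le e^{|\phi|-1}$. Each moment $\E_y\phi(y)^k$ is nonnegative, being the probability that $k$ terms sum to zero modulo $p$. So the second exponential has mean at most that of the first. The probability is therefore at most $2\psi^m$, where
\[
 \psi:=\frac1p\sum_{y\in\F_p}e^{-\theta(1-\cos(2\pi y/p))},\qquad\theta:=\sigma p^2,\qquad\sigma:=s/m\le1-\epsilon .
\]

We bound $\psi$ in two ways. On $\F_p$, the function $1-\cos(2\pi y/p)$ has mean $1$ and mean square $3/2$. So $\psi\le1-\theta+\frac34\theta^2$, and since $\psi$ decreases in $\theta$, we get $\psi\le e^{-\min\{\theta,1\}/4}$. Also, $1-\cos(2\pi y/p)\ge8y^2/p^2$ for $|y|\le p/2$. Comparison with a Gaussian integral gives $\psi\le1/p+1/\sqrt\theta\le2/(p\sqrt\sigma)$.

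The number $n_s$ of combinations with $s$ nonzero coefficients is at most $\min\{(mp)^s,\,2^mp^s\}$. We claim that $n_s\psi^m\le e^{-s}$ for large $m$. If $\sigma\le p^{-3/2}$, then $m\min\{\theta,1\}\ge sp^{3/2}$, and so
\[
 n_s\psi^m\le\big(mp\,e^{-p^{3/2}/4}\big)^s\le e^{-s},
\]
because $p^{3/2}/\log m\to\infty$ uniformly over $\Pi$. If $p^{-3/2}\le\sigma\le1-\epsilon$, then $n_s\psi^m\le(4p^{\sigma-1}\sigma^{-1/2})^m$. The base is a log-convex function of $\sigma$, and it tends to $0$ at both ends of the interval. So it is at most $1/e$ throughout, and the claim follows.

At most $(mp)^{Q^2}=e^{o(s_0/t)}$ targets $v$ have at most $Q^2$ nonzero coordinates. Hence (P3) fails with probability at most $t\,e^{o(s_0/t)}\sum_{s\ge s_0/t}2e^{-s}$, which tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimal}]
We begin with the upper bound. Let $L\subseteq\R^m$ be a lattice of rank $m$ generated by its minimal vectors, scaled so that they have length $1$. Let $M$ be generated by $m$ linearly independent minimal vectors. Hadamard's inequality gives $\det M\le1$. Minkowski's convex body theorem, applied to the cube $(-m^{-1/2},m^{-1/2})^m$, gives $\det L\ge m^{-m/2}$. Let $X$ be an inclusion-minimal set of minimal vectors with $M+\Lat(X)=L$, and put $k:=\lfloor|X|/m\rfloor$. By Lemma \ref{lem:primes}, $p_1\cdots p_k\le\sqrt m$, so $k\le(\frac12+o(1))\log m/\log\log m$. The lattice $L$ is generated by $m+|X|\le(k+2)m$ minimal vectors, as required.

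For the lower bound, fix vectors with properties (P1)--(P3). Discard those with a repeated position, and divide each remaining vector by its type. This gives unit vectors $v_1,\dots,v_N$ of types $q_1,\dots,q_N$, where
\[
 N\ge\lfloor(1-\epsilon)m\rfloor\,|\Pi|-\epsilon m=\big((1-\epsilon)(\tfrac12-\epsilon)+o(1)\big)\frac{m\log m}{\log\log m}.
\]
Let $L:=\Z^m+\Lat(v_1,\dots,v_N)$. It is a lattice of rank $m$, because $\Z^m\subseteq L\subseteq Q^{-1}\Z^m$. Every $v\in L$ can be written as $v=z+\sum_i\alpha_iv_i$ with $z\in\Z^m$ and integers $0\le\alpha_i<q_i$. Consider any such expression, and let $s$ be the number of nonzero $\alpha_i$.

If $s=1$, say $\alpha_i\ne0$, then at least $q_i^2$ coordinates of $v$ are nonzero multiples of $1/q_i$. So $\|v\|_2\ge1$.

If $2\le s\le s_0$, apply (P2) to the $s$ vectors involved. Each term of $v_i$ whose position is not shared contributes at least $q_i^{-2}$ to $\|v\|_2^2$. Since $v_i$ has $q_i^2$ terms and $q_i\ge t/\log t$,
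\[
 \|v\|_2^2\ge s-2\kappa s\Big(\frac{\log t}t\Big)^2>1 .
\]

If $s>s_0$, then some type $p$ has at least $s_0/t$ nonzero coefficients. By (P3), more than $Q^2$ coordinates of $v$ have a reduced denominator divisible by $p$. Each of them has absolute value at least $1/Q$, so $\|v\|_2>1$.

In particular $v\ne0$ whenever $s\ge1$. Hence the $v_i$ define an isomorphism $L/\Z^m\cong\bigoplus_{i=1}^N\Z/q_i\Z$. The minimum length in $L$ is $1$, and the minimal vectors $e_1,\dots,e_m,v_1,\dots,v_N$ generate $L$. Every minimal vector has $s\le1$, so its image lies in a single summand. Thus at least $N$ minimal vectors are needed to generate $L$, and $\mu(m)\ge N$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\begin{thebibliography}{ADEOW18}

\bibitem[AADO22]{AADO} I.~Aliev, G.~Averkov, J.~A. De~Loera, and T.~Oertel. Sparse representation of vectors in lattices and semigroups. \emph{Mathematical Programming}, 192:519--546, 2022.

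\bibitem[ADEOW18]{ADEOW} I.~Aliev, J.~A. De~Loera, F.~Eisenbrand, T.~Oertel, and R.~Weismantel. The support of integer optimal solutions. \emph{SIAM Journal on Optimization}, 28:2152--2157, 2018.

\bibitem[Bar14]{Bar} A.~Barvinok. Thrifty approximations of convex bodies by polytopes. \emph{International Mathematics Research Notices}, 2014:4341--4356, 2014.

\bibitem[BM87]{BM} J.~Bourgain and V.~D. Milman. New volume ratio properties for convex symmetric bodies in $\R^n$. \emph{Inventiones Mathematicae}, 88:319--340, 1987.

\bibitem[BSS12]{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41:1704--1721, 2012.

\bibitem[CS95]{CS} J.~H. Conway and N.~J.~A. Sloane. A lattice without a basis of minimal vectors. \emph{Mathematika}, 42:175--177, 1995.

\bibitem[DL23]{DL} Y.~Dubey and S.~Liu. On the smallest support size of integer solutions to linear equations. arXiv:2307.08826, 2023.

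\bibitem[DLW19]{DLW} E.~Doulgerakis, T.~Laarhoven, and B.~de~Weger. Finding closest lattice vectors using approximate Voronoi cells. In \emph{Post-Quantum Cryptography (PQCrypto 2019)}. Springer, 2019.

\bibitem[ES06]{ES} F.~Eisenbrand and G.~Shmonin. Carath\'eodory bounds for integer cones. \emph{Operations Research Letters}, 34:564--568, 2006.

\bibitem[GL12]{GL} E.~D. Gluskin and A.~E. Litvak. A remark on vertex index of the convex bodies. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 2050. Springer, 2012.

\bibitem[Hem04]{Hem} B.~Hemkemeier. Algorithmische Konstruktionen von Gittern. arXiv:math/0411134, 2004.

\bibitem[HRS20]{HRS} C.~Hunkenschr\"oder, G.~Reuland, and M.~Schymura. On compact representations of Voronoi cells of lattices. \emph{Mathematical Programming}, 183:337--358, 2020.

\bibitem[KT99]{KT} N.~H. Katz and T.~Tao. Bounds on arithmetic projections, and applications to the Kakeya conjecture. \emph{Mathematical Research Letters}, 6:625--630, 1999.

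\bibitem[Kup08]{Kup} G.~Kuperberg. From the Mahler conjecture to Gauss linking integrals. \emph{Geometric and Functional Analysis}, 18:870--892, 2008.

\bibitem[MS12]{MS} J.~Martinet and A.~Sch\"urmann. Bases of minimal vectors in lattices, III. \emph{International Journal of Number Theory}, 8:551--567, 2012. arXiv:1105.5889.

\bibitem[MV13]{MV} D.~Micciancio and P.~Voulgaris. A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. \emph{SIAM Journal on Computing}, 42:1364--1391, 2013.

\bibitem[Pis81]{Pis} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. In \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}. \'Ecole Polytechnique, 1981.

\bibitem[Sch14]{Sch} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

\bibitem[SFS09]{SFS} N.~Sommer, M.~Feder, and O.~Shalvi. Finding the closest lattice point by iterative slicing. \emph{SIAM Journal on Discrete Mathematics}, 23:715--731, 2009.

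\end{thebibliography}

\end{document}
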